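\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\boldsymbol{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\opt}{^{\star}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Sketched Quasi-Policy Iteration]{From Sketching to Control:\\ Quasi-Policy Iteration with Sublinearly Many Backups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quasi-policy iteration (QPI) of Kolarijani and Mohajerin Esfahani replaces the transition matrix in policy iteration by an approximation built from a prior. Its guaranteed rate is the discount factor $\gamma$, as for value iteration. In this paper, we learn the prior from random Bellman backups and obtain a global rate that depends only logarithmically on the horizon $1/(1-\gamma)$. On every Markov decision process with $n$ states, the resulting polynomial-time algorithm halves the Bellman error in $\wt O(n^{2/3})$ expected backups, and it retains the rate $\gamma$. If computation between backups is unrestricted, $\wt O(\sqrt n)$ backups suffice. For long horizons, the earlier general bounds known to us are at least linear in $n$.
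\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}
%=====================================================================

Iterative algorithms for a discounted Markov decision process (MDP) are built on the \emph{Bellman backup}, which computes the cost-to-go of every state-action pair from a value function. For $n$ states, $m$ actions and horizon $H=1/(1-\gamma)$, two bounds on the number of backups are elementary. Value iteration (VI) reduces the Bellman error by a factor $\epsilon$ in $O(H\log(1/\epsilon))$ backups. Alternatively, $n+1$ backups reveal the whole model.

Kolarijani and Mohajerin Esfahani~\cite{KM} proposed quasi-policy iteration (QPI), a quasi-Newton scheme that corrects a prior for the transition matrix. Their main result~\cite[Thm.~3.1]{KM} is that safeguarded QPI converges with rate $\gamma$ at a cost of $O(n^2m)$ per iteration. They leave open a guarantee for the faster convergence seen in their experiments. A variant in~\cite{KM} and the recent line-search method of Zhou, Mo and Yu~\cite{ZMY} come with local superlinear rates, which do not improve the two global bounds above. Moreover, methods confined to the span of past iterates and their Bellman images cannot beat the geometric rate $\gamma$ during roughly the first $n$ steps~\cite{GG,LR}.

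Logarithmic dependence on $H$ is available from algorithms for arbitrary $\infty$-norm contractions. Chen, Li and Yannakakis use $O(n\log(H/\epsilon))$ evaluations of the map and exponential time~\cite{CLY}. Soleymani and Farina obtained quasi-polynomial time~\cite{SF}, and an algorithm of OpenAI, presented in~\cite{Fea}, runs in polynomial time. None of these bounds is below $n$. We know of no earlier bound of the form $n^{1-c}\operatorname{polylog}(nmH/\epsilon)$ with $c>0$, even with unlimited computation.

\medskip\noindent\textbf{Main contribution.}
We introduce \emph{sketched QPI} (SQPI), which accesses the MDP only through backups and makes no structural assumption on it. Write $L=\log_2(4nmH)$.
\begin{itemize}
\item[1)] \textbf{A learned prior}: Random backups recover the large transition probabilities and produce samples from the remaining ones (Lemmas~\ref{lem:prior} and~\ref{lem:sample}). The remainder is so dispersed that the problem reduces to one on a small random set of states (Lemma~\ref{lem:hit}).
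\item[2)] \textbf{Sublinear iteration count}: SQPI retains the rate $\gamma$ and needs $O(n^{2/3}L^5\log(2/\epsilon))$ expected iterations of two backups each, in polynomial time (Theorem~\ref{thm:main}). The count remains sublinear in $n$ if each iteration is limited to the $O(n^2m)$ operations of QPI (Corollary~\ref{cor:cost}).
\item[3)] \textbf{A square-root bound}: Without a limit on computation, $O(\sqrt n\,L^4\log(2/\epsilon))$ expected iterations suffice (Theorem~\ref{thm:sqrt}).
\end{itemize}
For instance, let $H\ge n$, and let $H$, $m$ and $1/\epsilon$ be polynomial in $n$. Up to logarithms, the number of backups then drops from $n$ to $n^{2/3}$ or $\sqrt n$. The construction combines several known tools, which we credit where they are used.

Section~\ref{sec:mdp} fixes the setting. Section~\ref{sec:sqpi} develops the algorithms and states the results, whose proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:limits} discusses what remains open.

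\medskip\noindent\textbf{Notations.}
Inequalities between vectors or matrices are entrywise. The all-one vector is $\e$, the unit vectors are $e_i$, and $(\tau)_+=\max\{\tau,0\}$. An unmarked norm is the $\infty$-norm, while $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the Euclidean (or spectral) and Frobenius norms. Constants in $O(\cdot)$ are absolute, and $\wt O(\cdot)$ hides powers of $L$.

%=====================================================================
\section{Optimal control of MDPs from backups}\label{sec:mdp}
%=====================================================================

An MDP has a cost vector $c\in\R^{nm}$, a row-stochastic kernel $P\in\R^{nm\times n}$, and a discount factor $\gamma\in(0,1)$. Rows are indexed by state-action pairs $u=(s,a)$. Define
\[
Q(v)=c+\gamma Pv,\qquad [\M g](s)=\min_a g(s,a),\qquad T(v)=\M Q(v),\qquad \theta(v)=\norm{v-T(v)}.
\]
A superscript $\pi$ selects the rows $(s,\pi(s))$ of a policy $\pi$, and $T^\pi(v)=c^\pi+\gamma P^\pi v$. Let $v\opt$ be the fixed point of $T$, and fix an optimal policy $\pi\opt$. Since $T$ is a $\gamma$-contraction,
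\begin{equation}\label{eq:basic}
\theta(T(v))\le\gamma\theta(v),\qquad \theta(v)/2\le\norm{v-v\opt}\le H\theta(v).
\end{equation}
We often use the \emph{comparison principle}: if a monotone $\gamma$-contraction $G$ satisfies $G(x)\le x+\alpha\e$ with $\alpha\ge0$, then its fixed point is at most $x+H\alpha\e$. The symmetric lower bound also holds.

A \emph{backup} is one evaluation of $Q$. VI and QPI compute this vector in every iteration, at cost $O(n^2m)$, before minimizing over actions. Our algorithms know $n,m,\gamma$ and have no other access to the MDP. As $Q(0)=c$, each further backup yields one product $Pv$. Arithmetic is exact, and drawing a standard random variable takes unit time.

We rely on three published results.
\begin{itemize}
\item[(F1)] \emph{Cutting planes}~\cite{Vai}. Let $Y\subset[-R,R]^r$ be convex and contain a ball of radius $\rho$. Given a separation oracle, a deterministic method queries a point of $Y$ within $O(r\log(2rR/\rho))$ calls and $O(r^4\log(2rR/\rho))$ operations.
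\item[(F2)] \emph{Range finding}~\cite[Thm.~10.6, with rank and oversampling both $j$]{HMT}. Let $K\in\R^{n\times n}$ and $2\le j\le n/2$. Let $\Pi$ project orthogonally onto the span of the images under $K$ of $2j$ independent standard Gaussian vectors. Then $\mathbb E\norm{(I-\Pi)K}_2\le7\norm K_F/\sqrt j$.
\item[(F3)] \emph{Explicit MDPs}~\cite{CLS,vdB}. Given an MDP explicitly, with costs of magnitude $2^{O(L)}$, its optimal value can be computed to accuracy $2^{-O(L)}$ in expected time
\[
\min\{(nm)^{2.38},\ n^2m+n^{2.5}\}\,L^{O(1)}.
\]
\end{itemize}
For the first bound in (F3), shift the costs to be nonnegative and apply~\cite{CLS} to the linear program $\max\{\e^\top v:0\le v\le T(v)\}$. A point that is feasible and optimal up to $\alpha$ lies within $O(nH\alpha)$ of $v\opt$. For the second, evaluate the near-optimal policy returned by~\cite{vdB}. In both cases~\eqref{eq:basic} lets us verify the output and repeat on failure. Substochastic rows are covered by adding an absorbing state.

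%=====================================================================
\section{Sketched Quasi-Policy Iteration (SQPI)}\label{sec:sqpi}
%=====================================================================

The algorithm runs in \emph{epochs}, each of which halves the Bellman error. An epoch starts by recentering the MDP at the current value function (see Section~\ref{pf:norm} for the proof).

\begin{Lem}[Normalization]\label{lem:norm}
Let $\theta=\theta(v)>0$, and define $c'\in[0,1]^{nm}$ by
\[
c'(s,a)=\frac{\min\{[Q(v)](s,a)-v(s),\,5H\theta\}+\theta}{6H\theta}.
\]
If $x$ has Bellman error at most $1/(12H)$ in the MDP $(c',P,\gamma)$, then $v+6H\theta x-H\theta\e$ has Bellman error at most $\theta/2$ in the original MDP.
\end{Lem}

Both MDPs have the same kernel, so a backup of one gives a backup of the other. In describing an epoch, we therefore assume $c\in[0,1]^{nm}$, so that $v\opt\in[0,H]^n$, and we seek $x$ with
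\begin{equation}\label{eq:goal}
\theta(x)\le 1/(12H).
\end{equation}

\subsection{The prior}

We split the kernel into a known part $S$ and an unknown part $F$. The split must make every entry of $F$ small \emph{relative to its own row sum}, however small that sum is. We achieve this with the Count-Min sketch~\cite{CM} and a row-dependent threshold (see Section~\ref{pf:prior} for the proof).

\begin{Lem}[Large entries]\label{lem:prior}
For every integer $d\ge1$, $O(dL)$ backups suffice to compute a matrix $S$ such that, with probability at least $15/16$, the remainder $F=P-S$ and $\mu=F\e$ satisfy
\begin{equation}\label{eq:flat}
S\ge0,\qquad 0\le F(u,i)\le\mu(u)/d\quad\text{for all }u,i.
\end{equation}
\end{Lem}

From now on we assume~\eqref{eq:flat}. The vector $\mu=\e-S\e$ is known, and a product with $F$ costs one backup. For a policy $\pi$, let $K^\pi=\gamma(I-\gamma S^\pi)^{-1}F^\pi$. This is the discounted chain observed only after transitions in $F$. Since $(I-\gamma S^\pi)^{-1}\ge0$ and $\mu^\pi\le(I-\gamma S^\pi)\e$, we have
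\begin{equation}\label{eq:K}
K^\pi\e\le\gamma\e,\qquad 0\le K^\pi(s,i)\le\gamma/d.
\end{equation}

To complete the prior, we sample from all rows of $F$ at once. The method is a Poisson version of $\ell_1$-sampling from linear sketches~\cite{JW} (see Section~\ref{pf:sample} for the proof).

\begin{Lem}[Small entries]\label{lem:sample}
Let $\lambda\in[1/n,1]$ and $\beta\in(0,1)$ with $\log(1/\beta)=O(L)$. Using $O(\lambda^{-2}L^4)$ backups, one can draw a matrix $\wh F\ge0$ with $\wh F\e=\mu$ and the following property. For each fixed $g\in\R^n$, with probability at least $1-\beta$,
\begin{equation}\label{eq:conc}
|(F-\wh F)g|\le\tfrac14\lambda\norm g\,\mu .
\end{equation}
\end{Lem}

\subsection{Reduction to a random set of states}

Set $d=2\lceil n^{2/3}\rceil$ and $q=\min\{1,4\ln(32n)/d\}$. Let $B$ contain state $1$ and each other state independently with probability $q$. Let $D$ be the diagonal matrix that is $0$ on $B$ and $1$ elsewhere. We extend vectors $y\in\R^B$ by zeros, and put
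\[
K_B^\pi=\gamma(I-\gamma DS^\pi)^{-1}DF^\pi,\qquad\text{so that}\qquad 0\le K_B^\pi\le DK^\pi .
\]
By~\eqref{eq:K}, the chain $K^\pi$ cannot remain among few states. Hence the optimal policy soon meets $B$, as in the hitting-set argument of Ullman and Yannakakis~\cite{UY} (see Section~\ref{pf:hit} for the proof).

\begin{Lem}[Hitting]\label{lem:hit}
With probability at least $7/8$, we have $|B|\le1+16qn$, and some vector $h$ satisfies
\begin{equation}\label{eq:lyap}
\e\le h\le2d\,\e,\qquad K_B^{\pi\opt}h\le\Big(1-\frac1{2d}\Big)h .
\end{equation}
\end{Lem}

We treat the values on $B$ as the unknowns. For $y\in\R^B$ and a policy $\pi$, define $v_y^\pi\in\R^n$ and $\ell^\pi(y)\in\R^B$ by
\[
v^\pi_y=y+DT^\pi(v^\pi_y),\qquad \ell^\pi(y)=T^\pi(v_y^\pi)|_B .
\]
Both maps are affine in $y$. Their linear parts are nonnegative, with row sums at most $1$ and $\gamma$, respectively. For $y\opt=v\opt|_B$, comparison gives
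\begin{equation}\label{eq:valid}
v^\pi_{y\opt}\ge v\opt,\qquad \ell^\pi(y\opt)\ge y\opt,\qquad\text{with equality for }\pi=\pi\opt .
\end{equation}
Thus every policy supplies linear inequalities for $y\opt$. They can be computed with few backups (see Section~\ref{pf:lin} for the proof). Throughout, $\delta=1/(168nH^3)$.

\begin{Lem}[Policy evaluation]\label{lem:lin}
Suppose $|B|=O(nL/d)$ and $\log(1/\beta)=O(L)$. Given $\pi$, $O(nL^2/d)$ backups suffice to compute an affine map $\wh\ell$ such that, with probability at least $1-\beta$, we have $\norm{\wh\ell(y)-\ell^\pi(y)}\le\delta$ whenever $\norm y\le2H$.
\end{Lem}

\subsection{SQPI Algorithm}

For given $y$, we still need a policy that is almost as good as $\pi\opt$ until $B$ is reached. Fix $\lambda\in[n^{-1/2},1]$. For an anchor $z\in\R^n$, let $R(y,z)$ be the solution $w$ of
\begin{equation}\label{eq:R}
w=y+D\M Q_z(w),\qquad Q_z(w)=c+\gamma\big(S+(1-\lambda)F\big)w+\gamma\lambda Fz .
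\end{equation}
This shortens the horizon as in~\cite{Efr,JKSW}, but only for transitions in $F$. Put
\[
\kappa=\lceil3d\lambda\ln(16dH/\delta)\rceil,\qquad \eta=\delta/(2\kappa).
\]
Then $\kappa$ applications of $R$ suffice (see Section~\ref{pf:ext} for the proof).

\begin{Lem}[Policy improvement]\label{lem:ext}
Assume~\eqref{eq:lyap} and $\norm y\le2H$. Let $x_0=2H\e$ and
$R(y,x_i)\le x_{i+1}\le R(y,x_i)+\eta\e$ for $i<\kappa$. Then $x=x_\kappa$ satisfies
\[
y+DT(x)\le x+\delta\e,\qquad x\le v_y^{\pi\opt}+\delta\e .
\]
\end{Lem}

We compute $R(y,z)$ by quasi-policy steps. Draw independent matrices $\wh F_0,\dots,\wh F_{J-1}$ from Lemma~\ref{lem:sample}, and set $\wt P_j=S+(1-\lambda)\wh F_j$. Starting from $w_0=z$, let $w_{j+1}$ be, to accuracy $\zeta/2$, the solution $w$ of
\begin{equation}\label{eq:qpi}
w=y+D\M\big[Q_z(w_j)+\gamma\wt P_j(w-w_j)\big].
\end{equation}
After the backups at $z$ and $w_j$, this is an explicit MDP, which we solve by (F3). If $\pi$ is its optimal policy, the solution is
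\[
w_j-(I-\gamma D\wt P_j^\pi)^{-1}\big(w_j-y-DQ_z(w_j)^\pi\big).
\]
This has the form of the QPI update, with the policy selected in the approximate model as in operator splitting~\cite{Rak}. The parameters $J=O(L)$ and $\zeta,\beta=2^{-O(L)}$ are fixed in Section~\ref{pf:main}.

We cannot afford new samples for each call of $R$. We therefore reuse them, and round each output to a randomly shifted grid so that later inputs do not depend on them. This device goes back to Saks and Zhou~\cite{SZ}. Related sample reuse for MDPs appears in~\cite{JKSW}.

\medskip\noindent\textbf{One attempt at~\eqref{eq:goal}.}
Compute $S$, and draw $B$ and the matrices $\wh F_j$. Run the method (F1) in $[-2H,2H]^B$ with $\rho=\delta/2$. Answer a query outside this box by a face of the box, and a query $y$ inside it as follows.
\begin{enumerate}
\item Set $x_0=2H\e$. For $i<\kappa$, perform $J$ steps~\eqref{eq:qpi} with $z=x_i$. Obtain $x_{i+1}$ by rounding the entries of $w_J$ up to $\xi+\eta\mathbb Z$, for a fresh uniform $\xi\in[0,\eta)$.
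\item If $x=x_\kappa$ satisfies~\eqref{eq:goal}, stop and return it.
\item Let $\pi$ be greedy for $x$, and compute $\wh\ell$ by Lemma~\ref{lem:lin}.
\item If $y(b)>[\wh\ell(y)](b)$ for some $b\in B$, answer with the half-space $\{y':y'(b)\le[\wh\ell(y')](b)\}$. Otherwise, answer with $\{y':\e^\top y'\ge\e^\top y\}$.
\end{enumerate}
The attempt is abandoned if a step is undefined, if $|B|>1+16qn$, if some $\norm{w_j}>9H$, or if the call bound of (F1) is exhausted. An epoch repeats independent attempts until one returns.

\medskip\noindent\textbf{Safeguard.}
As in~\cite{KM}, we run VI alongside. The epochs start from an arbitrary $v_0$, and iteration $k$ advances them by one backup. A second backup evaluates the Bellman error of $T(v_k)$. We set $v_{k+1}=T(v_k)$, unless an epoch has just produced a point with smaller Bellman error, in which case we take that point. Write $\theta_k=\theta(v_k)$.

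Our main result is the following (see Section~\ref{pf:main} for the proof).

\begin{Thm}[SQPI]\label{thm:main}
Let $\lambda=n^{-1/3}$. For every MDP and every $v_0$, the iterates of SQPI always satisfy $\theta_k\le\gamma^k\theta_0$. Moreover, for every $\epsilon\in(0,1)$,
\[
\mathbb E\,\min\{k:\theta_k\le\epsilon\theta_0\}
=O\Big(n^{2/3}\log^5\!\Big(\frac{4nm}{1-\gamma}\Big)\log\frac2\epsilon\Big).
\]
Each iteration uses at most two backups, and the expected total arithmetic is polynomial in $n$, $m$, $L$ and $\log(2/\epsilon)$.
\end{Thm}

A smaller $\lambda$ requires more samples but fewer solves of~\eqref{eq:qpi}. This lets us match the per-iteration cost in~\cite[Thm.~3.1]{KM} (see Section~\ref{pf:cost} for the proof).

\begin{Cor}[Per-iteration cost of VI]\label{cor:cost}
With $\lambda=n^{-0.485}$, SQPI can be scheduled so that each iteration uses at most two backups and $O(n^2m)$ operations. Then $\theta_k\le\gamma^k\theta_0$, and $\theta_k\le\epsilon\theta_0$ is reached in $n^{0.97}L^{O(1)}\log(2/\epsilon)$ expected iterations.
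\end{Cor}

\subsection{Modified implementation with a square-root bound}

Property~\eqref{eq:K} has a second consequence. A value function that is accurate outside a small unknown set of states can be repaired, with $O(L^2)$ backups, into one that is accurate everywhere. We use the repaired point as feedback in a multiplicative-weights scheme.

The experts, which guess $v\opt$ on a tuple of states, and the use of a second point as feedback are adapted from OpenAI's algorithm as described in~\cite{Fea}. The choice of a balanced query is related to~\cite{CLY}. In~\cite{Fea}, the second point comes from a recursion of polynomial size, which our repair step replaces. Section~\ref{pf:sqrt} gives the construction and the proof.

\begin{Thm}[Square-root bound]\label{thm:sqrt}
There is a randomized algorithm, using two backups and finitely many operations per iteration, such that on every MDP we have $\theta_k\le\gamma^k\theta_0$ and
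\[
\mathbb E\,\min\{k:\theta_k\le\epsilon\theta_0\}=O\big(\sqrt n\,L^4\log(2/\epsilon)\big)\qquad\text{for all }\epsilon\in(0,1).
\]
\end{Thm}

%=====================================================================
\section{Technical Proofs}\label{sec:proofs}
%=====================================================================

\subsection{Proof of Lemma~\ref{lem:norm}}\label{pf:norm}

Let $A(s,a)=[Q(v)](s,a)-v(s)$. Then $\norm{\M A}=\theta$, so $A\ge-\theta\e$ and $c'\in[0,1]^{nm}$. Let $\bar T$ and $T'$ be the Bellman operators with costs $\min\{A,5H\theta\}$ and $c'$, and put $g=6H\theta x-H\theta\e$. Since $1+\gamma H=H$,
\[
\bar T(g)-g=6H\theta\,(T'(x)-x),
\]
which has norm at most $\theta/2$. As $\norm{\bar T(0)}=\theta$, we get $\norm g\le\frac32H\theta$.

At $g$, an action whose cost was truncated has value at least $\frac72H\theta$, whereas $\bar T(g)\le\frac52H\theta\e$. The truncation therefore does not affect the minimum, and $T(v+g)-(v+g)=\bar T(g)-g$. \qed

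\subsection{Proof of Lemma~\ref{lem:prior}}\label{pf:prior}

Assign the states independently and uniformly to $4d$ buckets, and multiply $P$ by the indicator of each bucket. Repeat this $\lceil\log_2(16n^2m)\rceil$ times. For a row $p$ of $P$, let $\bar p_i$ be the smallest observed mass of a bucket containing $i$. Define
\[
\psi(\tau)=1-\sum_i(\bar p_i-\tau)_+,\qquad \wh\tau=\max\{\tau\ge0:\psi(\tau)\ge d\tau\}.
\]
The corresponding row of $S$ has entries $(\bar p_i-\wh\tau)_+$.

For the analysis, let $\varphi(\tau)=\sum_i\min\{p_i,\tau\}$ and $\tau_0=\max\{\tau\ge0:\varphi(\tau)\ge2d\tau\}$. In one repetition, let $X_i$ be the mass of the other states in the bucket of $i$. If $X_i\ge\tau$, then the sum of $\min\{p_j,\tau\}$ over these states is also at least $\tau$. For $\tau>\tau_0$, Markov's inequality thus gives
\[
\Pr(X_i\ge\tau)\le\frac{\varphi(\tau)}{4d\tau}<\frac12 .
\]
Letting $\tau\downarrow\tau_0$, we obtain $\Pr(X_i>\tau_0)\le\frac12$. By a union bound, with probability at least $15/16$, all rows satisfy $p_i\le\bar p_i\le p_i+\tau_0$ for all $i$.

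On this event, $\psi(2\tau_0)\ge\varphi(\tau_0)\ge2d\tau_0$. Hence $\wh\tau$ exists and $\wh\tau\ge2\tau_0$. It follows that
\[
0\le p_i-(\bar p_i-\wh\tau)_+\le\wh\tau .
\]
These numbers are the entries of the row of $F$, and their sum is $\psi(\wh\tau)\ge d\wh\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{pf:sample}

Rows with $\mu(u)=0$ are set to zero. Fix any other row, and let $f=F(u,\cdot)/\mu(u)$. The queries below do not depend on $u$, so they serve all rows simultaneously.

\emph{One trial.} Give each state an independent unit-rate Poisson process on $(0,1]$, and give each point $\nu$ independent uniform signs. A point of state $i$ at position $t$ has \emph{label} $i$ and \emph{size} $f_i/t$. Each of the following is a linear measurement of $f$, obtained by one backup:
\begin{itemize}
\item the total size $Z$;
\item each of the $\nu$ signed sums of sizes;
\item for each binary digit, the total size of the points whose label has that digit equal to one.
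\end{itemize}
Accept the trial if $Z\ge2$ and every signed sum has magnitude at least $0.8Z$. In that case, output the label whose digits equal one exactly where the corresponding total exceeds $Z/2$.

Call a point \emph{large} if its size is at least $1$, and \emph{dominant} if its size exceeds $Z/2$. The rescaled positions $t/f_i$ of the large points form a unit-rate Poisson process on $(0,1]$. Their labels are independent with law $f$, and are independent of all sizes and signs. In an accepted trial, a dominant point is large and its label is the output. Hence, conditionally on any sizes and signs that give acceptance with a dominant point, the output has law $f$.

If no point is dominant, each signed sum has conditional second moment at most $Z^2/2$. Such a trial is accepted with probability at most $(25/32)^\nu$.

Let $\Lambda=1+\ln n$. The points that are not large are independent of the large ones, and their expected total size is $\sum_if_i\ln(1/f_i)\le\Lambda$. Acceptance with a dominant point is certain if this total is at most $2\Lambda$ and there is exactly one large point, of size at least $18\Lambda$. This has probability at least
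\[
\frac12\cdot\frac{\exp(-1)}{18\Lambda}\ge\frac1{100\Lambda}.
\]

\emph{One sample.} Run $\lceil100\Lambda\ln(2/\beta')\rceil$ trials and use the first accepted one. If there is none, or its output is not a state, use state $1$. Take $\nu=O(\log(2n/\beta'))$, large enough that the probability of any acceptance without a dominant point is at most $\beta'/2$. The law of the sample is then within total variation distance $\beta'$ of $f$.

\emph{The matrix.} Draw $N=\lceil32\lambda^{-2}\ln(4nm/\beta)\rceil$ independent samples with $\beta'=\beta/(2nmN)$. Each costs $O(L^3)$ backups. Let $\wh F(u,\cdot)$ be $\mu(u)$ times their empirical distribution. By coupling with exact samples and Hoeffding's inequality, row $u$ violates~\eqref{eq:conc} with probability at most
\[
N\beta'+2\exp(-N\lambda^2/32)\le\beta/(nm).
\]
A union bound finishes the proof. It needs no independence between rows. \qed

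\subsection{Proof of Lemma~\ref{lem:hit}}\label{pf:hit}

The bound on $|B|$ fails with probability at most $1/16$. If $q=1$, then $D=0$ and we take $h=\e$. Otherwise, write $K=K^{\pi\opt}$, $K_B=K_B^{\pi\opt}$ and $t=d/2$. Since $K$ does not depend on $B$,
\[
\mathbb E\,[(KD)^t\e](s_0)\le\sum_{s_1,\dots,s_t}(1-q)^{|\{s_1,\dots,s_t\}|}\prod_{i=1}^tK(s_{i-1},s_i).
\]
Sum over $s_t,s_{t-1},\dots,s_1$ in turn. By~\eqref{eq:K}, the previously visited states carry mass at most $t/d=\frac12$. Each sum thus contributes a factor at most $(1-q)+q/2$, and the expectation is at most $\exp(-qd/4)=1/(32n)$.

By Markov's inequality and a union bound, $(KD)^t\e\le\frac12\e$ with probability at least $15/16$. In that case
\[
K_B^{t+1}\e\le D(KD)^tK\e\le\tfrac12\e .
\]
So $h=\sum_{j\ge0}K_B^j\e$ satisfies $\e\le h\le2(t+1)\e\le2d\e$, and $K_Bh=h-\e\le(1-\frac1{2d})h$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{pf:lin}

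Write $K=K_B^\pi$. A product with $K$ costs one backup. By~\eqref{eq:K}, we have $\norm K_F^2\le n/d$ and $\norm{(I-K)^{-1}}\le H$. The definition of $v_y^\pi$ reads
\[
(I-K)v_y^\pi=(I-\gamma DS^\pi)^{-1}(y+Dc^\pi).
\]
Consider the $|B|+1$ systems $(I-K)x=g$, where $g$ is $(I-\gamma DS^\pi)^{-1}$ applied to $Dc^\pi$ or to $e_b$ with $b\in B$. Their solutions satisfy $\norm x\le H$. It suffices to solve each to accuracy $\delta/(3nH)$, since $|B|+1$ further backups then give $\wh\ell$.

Apply (F2) with $j=\lceil784n/d\rceil$. The expected error is at most $\frac14$, so the error is at most $\frac12$ with probability at least $\frac12$. Let $C$ be the sum of the spans from $\lceil\log_2(1/\beta)\rceil$ repetitions. If $2j>n$, take $C=\R^n$ instead. In both cases $\dim C=O(nL/d)$. Let $\Pi$ be the orthogonal projector onto $C$ and $E=(I-\Pi)K$. With probability at least $1-\beta$, we have $\norm E_2\le\frac12$.

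Let $V$ be spanned by $E^iC$ and $E^ig$, for $i<t$ and all right-hand sides $g$. Computing $V$ and the restriction of $K$ to $V$ takes $O(tnL/d)$ backups. A solution satisfies $x=g+\Pi Kx+Ex$, and hence
\[
x-E^tx=\sum_{i<t}E^i(g+\Pi Kx)\in V .
\]
Let $\wh x$ minimize $\norm{g-(I-K)\wh x}_2$ over $V$. Then
\[
\norm{\wh x-x}\le H\norm{(I-K)E^tx}_2\le H(1+\sqrt n)\,2^{-t}\sqrt n\,H,
\]
so $t=O(L)$ suffices. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}\label{pf:ext}

By comparison, $R(y,\cdot)$ is monotone and maps $[-2H,2H]^n$ into itself. It also satisfies $R(y,z+\alpha\e)\le R(y,z)+\alpha\e$ for $\alpha\ge0$. Hence the exact sequence $z_0=2H\e$, $z_{i+1}=R(y,z_i)$ is nonincreasing, and
\begin{equation}\label{eq:round}
z_i\le x_i\le z_i+i\eta\e .
\end{equation}
Since $z_\kappa\le z_{\kappa-1}$, equation~\eqref{eq:R} gives $y+DT(z_\kappa)\le z_\kappa$. Together with~\eqref{eq:round}, this proves the first claim.

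Put $g_i=z_i-v_y^{\pi\opt}$. Bound the minimum in~\eqref{eq:R} by the action of $\pi\opt$, subtract the equation of $v_y^{\pi\opt}$, and multiply by $(I-\gamma DS^{\pi\opt})^{-1}\ge0$. This yields
\[
g_{i+1}\le K_B^{\pi\opt}\big((1-\lambda)g_{i+1}+\lambda g_i\big).
\]
Let $\alpha_i$ be the least $\alpha\ge0$ with $g_i\le\alpha h$, so that $\alpha_0\le4H$. By~\eqref{eq:lyap},
\[
\alpha_{i+1}\le\Big(1-\frac1{2d}\Big)\big((1-\lambda)\alpha_{i+1}+\lambda\alpha_i\big).
\]
Using $d\lambda\ge1$, we obtain
\[
\alpha_{i+1}\le\Big(1+\frac1{2d\lambda}\Big)^{-1}\alpha_i\le\exp\Big(-\frac1{3d\lambda}\Big)\alpha_i .
\]
Thus $g_\kappa\le2d\alpha_\kappa\e\le\frac\delta2\e$, and~\eqref{eq:round} gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The safeguard and~\eqref{eq:basic} give $\theta_{k+1}\le\gamma\theta_k$. By Lemma~\ref{lem:norm}, $\lceil\log_2(1/\epsilon)\rceil$ epochs suffice. It remains to show that an attempt returns with probability at least $\frac12$ and uses $O(n^{2/3}L^5)$ backups.

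Let $N_1=O(nL^2/d)$ be the call bound of (F1) for the largest admissible $|B|$. An attempt approximates $R$ at most $N_2=\kappa N_1=2^{O(L)}$ times. Set
\[
\zeta=\frac{\eta}{32nN_2},\qquad J=\lceil\log_4(18H/\zeta)\rceil,\qquad \beta=\frac1{32JN_2}.
\]
We condition on $S$ and $B$ satisfying Lemmas~\ref{lem:prior} and~\ref{lem:hit}.

\emph{Step 1: the quasi-policy steps contract.}
Fix $y$ and $z$, let $\bar w=R(y,z)$, and suppose $\norm z,\norm{\bar w}\le3H$. Let $w'$ be the exact solution of~\eqref{eq:qpi}. The bracket in~\eqref{eq:qpi} at $w'$ differs from $Q_z(\bar w)$ by
\[
\gamma\wt P_j(w'-\bar w)+\gamma(1-\lambda)(F-\wh F_j)(w_j-\bar w).
\]
The vector $w_j-\bar w$ is independent of $\wh F_j$, so it satisfies~\eqref{eq:conc} with probability at least $1-\beta$. Also $\wt P_j\e=\e-\lambda\mu$.

Suppose $\Delta=\norm{w'-\bar w}>0$. This norm is attained at a state outside $B$, and some row $u$ of that state satisfies
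\[
\Delta\le\gamma(1-\lambda\mu(u))\Delta+\tfrac14\lambda\mu(u)\norm{w_j-\bar w}.
\]
This forces $\mu(u)>0$, and then $\Delta\le\frac14\norm{w_j-\bar w}$. Therefore
\[
\norm{w_{j+1}-\bar w}\le\tfrac14\norm{w_j-\bar w}+\zeta/2 .
\]
Since $\norm{w_0-\bar w}\le6H$, with probability at least $1-J\beta$ we have $\norm{w_J-\bar w}\le\zeta$ and $\norm{w_j}\le9H$ for all $j$.

\emph{Step 2: the samples can be reused.}
Define the \emph{ideal attempt} by replacing $w_J$ with $R(y,x_i)$ before each rounding, while keeping the same shifts and Gaussian vectors. It does not use the matrices $\wh F_j$. Each of its inputs $(y,x_i)$ is therefore independent of these matrices and of the current shift. By~\eqref{eq:round}, it also meets the norm bounds of Step~1.

Run the actual steps~\eqref{eq:qpi} on such an input. Two numbers at distance at most $\zeta$ are rounded differently with probability at most $\zeta/\eta$. So the actual steps fail to reproduce the ideal output with probability at most $J\beta+n\zeta/\eta$. The sum over all inputs is at most $1/16$. Outside this event, the actual and ideal attempts coincide, by induction over the calls.

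\emph{Step 3: the ideal attempt returns.}
Except with probability $N_1\beta\le1/16$, all calls of Lemma~\ref{lem:lin} succeed. Assume that they do, and let
\[
Y=\{y'\in\R^B:\norm{y'-y\opt+2H\delta\e}\le\delta/2\}\subset[-2H,2H]^B .
\]
We show that, unless the attempt returns, its answer separates the query $y$ from $Y$, and $y\notin Y$.

For $y'\in Y$ and any policy $\pi$, \eqref{eq:valid} gives
\[
\ell^\pi(y')-y'\ge\big(2H\delta(1-\gamma)-\delta\big)\e=\delta\e .
\]
Hence $y'\le\wh\ell(y')$ on $Y$. This settles answers of the first kind.

Now suppose $y\le\wh\ell(y)$. As $\pi$ is greedy for $x$, Lemma~\ref{lem:ext} and comparison give
\begin{equation}\label{eq:sand}
v_y^\pi-H\delta\e\le x\le v_y^{\pi\opt}+\delta\e .
\end{equation}
Since $T^\pi(x)\le T^{\pi\opt}(x)$, it follows that $\ell^\pi(y)\le\ell^{\pi\opt}(y)+2H\delta\e$. So $y\le\ell^{\pi\opt}(y)+3H\delta\e$, and comparison for $\ell^{\pi\opt}$ yields
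\[
y\le y\opt+3H^2\delta\e .
\]
If $\e^\top y<\e^\top y'$ for all $y'\in Y$, the answer of the second kind separates. Otherwise $\e^\top y\ge\e^\top y\opt-3nH\delta$, and the last display gives $\norm{y-y\opt}\le6nH^2\delta$. By~\eqref{eq:valid} and~\eqref{eq:sand}, we then have $\norm{x-v\opt}\le7nH^2\delta$. Thus $\theta(x)\le14nH^2\delta=1/(12H)$, and the attempt has already returned.

By (F1), a point of $Y$ would be queried within the call bound, so the ideal attempt returns within it. The actual attempt fails with probability at most $\frac1{16}+\frac18+\frac1{16}+\frac1{16}<\frac12$.

\emph{Step 4: the count.}
The matrices $S$ and $\wh F_j$ cost $O(dL+\lambda^{-2}L^5)$ backups. Each of the $N_1$ answers costs $O(\kappa J+nL^2/d)=O(d\lambda L^2+nL^2/d)$ backups. The total is
\begin{equation}\label{eq:count}
O\Big(dL+\frac{L^5}{\lambda^2}+n\lambda L^4+\frac{n^2L^4}{d^2}\Big),
\end{equation}
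which is $O(n^{2/3}L^5)$ for $\lambda=n^{-1/3}$. The remaining work consists of (F1), sorting, linear algebra, and $O(n\lambda L^4)$ calls of (F3). It takes expected polynomial time. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}\label{pf:cost}

Steps 1--4 above hold for every $\lambda\in[n^{-1/2},1]$. We count the work of an attempt for $\lambda=n^{-0.485}$, omitting powers of $L$.

By~\eqref{eq:count}, there are $O(n^{0.97})$ backups. Forming a query, subtracting its product with $S$, and decoding the result cost $O(n^2m)$ per backup.

Use the first bound of (F3) if $m\le n^{0.05}$, and the second otherwise. One explicit solve then costs $O(n^{2.45}m)$, and the $O(n^{0.515})$ solves cost $O(n^{2.965}m)$.

Each of the $O(n^{1/3})$ calls of Lemma~\ref{lem:lin} needs one inversion, at cost $O(n^{2.38})$. It also needs $O(n^{1/3})$ matrix-vector products and least squares with $O(n^{1/3})$ columns, which cost less. The method (F1) costs $O(n^{4/3})$.

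The expected total is $O(n^{2.97}m)$. Let each iteration advance the attempt until it has made one backup or spent $n^2m$ operations. The safeguard is unchanged, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{pf:sqrt}

We keep the epochs and the safeguard, and replace the attempt. Apply Lemma~\ref{lem:prior} with $d=\lceil\sqrt n\rceil$. We show that, under~\eqref{eq:flat}, a deterministic procedure reaches~\eqref{eq:goal} in $O(\sqrt nL^4)$ backups. An attempt is abandoned if it exceeds this budget or a step is undefined. In this proof, set
\[
\eta=\frac1{192H^2},\qquad J=\lceil\log_2(3H/\eta)\rceil,\qquad \rho=\frac1{2J}.
\]

Let $\Phi(x)$ be the solution $w$ of $w=\M[c+\gamma Sw+\gamma Fx]$. It is computed by one backup, followed by policy iteration on an explicit MDP. If $\pi$ attains the minimum, then
\[
K^\pi(x-v\opt)\le\Phi(x)-v\opt\le K^{\pi\opt}(x-v\opt).
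\]
Let $Z$ be a set of at most $\rho d$ states, with indicator $\e_Z$. By~\eqref{eq:K}, for $\alpha,\Delta\ge0$ and either sign,
\begin{equation}\label{eq:spike}
\pm(x-v\opt)\le\alpha\e+\Delta\e_Z\quad\Longrightarrow\quad\pm(\Phi(x)-v\opt)\le\gamma(\alpha+\rho\Delta)\e .
\end{equation}

\emph{Step 1: repair.}
Suppose $|x-v\opt|\le\alpha\e+\Delta\e_Z$. Set $y_0=x$ and $y_{j+1}=\min\{x,\Phi(y_j)\}$. By induction and~\eqref{eq:spike},
\[
y_j-v\opt\le\alpha\e+\rho^j\Delta\e_Z,\qquad v\opt-y_j\le(\alpha+j\rho\Delta)\e+\Delta\e_Z .
\]
Hence $x^+=\Phi(y_{J-1})$ satisfies
\[
-(\alpha+\Delta/2)\e\le x^+-v\opt\le(\alpha+2^{-J}\Delta)\e .
\]
Using maxima instead of minima gives $x^-$ with
\[
-(\alpha+2^{-J}\Delta)\e\le x^--v\opt\le(\alpha+\Delta/2)\e .
\]
Let $x'$ be the entrywise median of $x,x^+,x^-$. A median obeys every one-sided bound shared by two of its arguments. Therefore
\[
|x'-v\opt|\le(\alpha+2^{-J}\Delta)\e+\tfrac12\Delta\e_Z .
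\]
The map $x\mapsto x'$ requires no knowledge of $\alpha$, $\Delta$ or $Z$. Apply it $J$ times, then apply $\Phi$ once, and call the result $\bar x$. This uses $2J^2+1$ backups and gives
\[
\norm{\bar x-v\opt}\le\gamma(\alpha+3\cdot2^{-J}\Delta).
\]

For $x\in[0,H]^n$, let $\omega(x)$ be the $(\lfloor\rho d\rfloor+1)$-th largest entry of $|x-v\opt|$. Taking $\alpha=\omega(x)$ and $\Delta=H$, we conclude that
\begin{equation}\label{eq:repair}
\norm{\bar x-v\opt}\le\gamma\,\omega(x)+\eta .
\end{equation}

\emph{Step 2: experts.}
Let $G=\eta\mathbb Z\cap[0,H]$ and $t=\lceil2n/(\rho d)\rceil=O(\sqrt nL)$. An expert $b$ is a sequence of $t$ pairs $(s_i,g_i)$, each consisting of a state and a value in $G$. It has the convex loss $\phi_b(x)=\max_i|x(s_i)-g_i|$ and a weight $W_b$, initially $1$. A round proceeds as follows.
\begin{enumerate}
\item Choose a minimizer $x$ of $\sum_bW_b\phi_b$ over $\R^n$. By clipping, we may take $x\in[0,H]^n$.
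\item Compute $\bar x$, and return it if it satisfies~\eqref{eq:goal}.
\item Let $\sigma=\operatorname{sign}(\bar x-x)$. Multiply each $W_b$ by $1-\frac12\phi_b'(x;\sigma)$, where $\phi_b'(x;\sigma)\in[-1,1]$ is the one-sided directional derivative.
\end{enumerate}
Minimality of $x$ gives $\sum_bW_b\phi'_b(x;\sigma)\ge0$. The total weight therefore never exceeds $(n|G|)^t$.

\emph{Step 3: progress.}
Consider a round that does not return, and write $\omega=\omega(x)$. By~\eqref{eq:basic}, $\norm{\bar x-v\opt}>1/(24H)=8H\eta$. So~\eqref{eq:repair} gives $\omega>4H\eta$, and then
\[
\norm{\bar x-v\opt}\le\omega-\omega/H+\eta<\omega-3\eta .
\]

For each sequence of $t$ states, call \emph{correct} the expert whose values are those of $v\opt$ rounded down to $G$. Suppose that a correct expert $b$ contains a state at which $|x-v\opt|\ge\omega$. Every index $i$ attaining $\phi_b(x)$ then satisfies
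\[
|x(s_i)-g_i|\ge\omega-\eta>|\bar x(s_i)-g_i| .
\]
Thus $\sigma(s_i)$ points from $x(s_i)$ towards $g_i$. So $\phi_b'(x;\sigma)=-1$, and $W_b$ is multiplied by $\frac32$.

At least $\rho d$ states have error at least $\omega$. A uniformly random correct expert contains one of them with probability at least $1-\exp(-2)>0.86$. No weight is multiplied by less than $\frac12$. Hence the average of $\ln W_b$ over correct experts increases by at least
\[
0.86\ln\tfrac32-0.14\ln2>\tfrac15 .
\]
This average starts at $0$ and is at most $t\ln(n|G|)=O(\sqrt nL^2)$. So there are $O(\sqrt nL^2)$ rounds, each with $O(L^2)$ backups. \qed

%=====================================================================
\section{Limitations and Future Research}\label{sec:limits}
%=====================================================================

We showed that a learned prior gives quasi-policy iteration a global iteration count that is sublinear in the number of states and polylogarithmic in the horizon. The guarantee concerns a modified algorithm. It does not explain the empirical behavior of QPI with the uniform prior.

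The quantity we improve is the number of backups. When the kernel is stored explicitly, applying (F3) directly is faster, and we claim no gain in running time there. SQPI also uses the entire vector $Q(v)$, whereas the contraction algorithms in~\cite{CLY,Fea} need only $T(v)$. Our bounds are not claimed for that weaker oracle.

The analysis assumes exact arithmetic, and its logarithmic factors are large. If $L$ or $\log(1/\epsilon)$ is a sufficiently large power of $n$, reading the model with $n+1$ backups remains better. We have not tested the algorithms numerically.

Two questions remain. The first is whether $\wt O(\sqrt n)$ backups suffice in polynomial time. By~\eqref{eq:count}, our approach would need both a cheaper policy improvement and a cheaper computation of the cuts. The second is whether the exponent $1/2$ is optimal, since we prove no matching lower bound.

\end{document}
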